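# Order-Optimal Convergence Time of Diffusion LMS With Analytic Basis Functions on a Square Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast diffusion least mean-squares (LMS) can learn the expansion coefficients of a space-varying parameter when its combination matrices are chosen freely. We consider a square grid of side $n$, a fixed real-analytic basis, temporally independent data, and a step-size $\mu$ below a fixed stability threshold. For large $n$, the best time needed to halve a worst-case mean error has order $\mu^{-1}+\mu n^2$ if the normalized basis has a derivative of rank at most one everywhere. Otherwise it has order $\mu^{-1}+n$. The lower bounds cover all deterministic, time-varying, nonsymmetric combination matrices. One explicit matrix, independent of the basis and of the data, attains both bounds, and does so in the mean-square sense up to a noise floor of order $\mu$. Every fixed reversible rule needs at least order $n^2$ iterations. At a fixed step-size, the Metropolis rule is order-optimal on a line, while on the square, adding one unneeded basis function can lower the optimal time from order $n^2$ to order $n$.

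## I. Introduction

Diffusion strategies let a network estimate a common parameter through local adaptation and averaging [2], [3]. Abdolee, Champagne and Sayed [1] extended them to parameters that vary over space by expanding the unknown field in basis functions. Each node then observes the expansion at one point only, so its regression covariance is singular. The analysis in [1] shows that the mean error stays bounded, and identifies its limit when the mean matrix is power convergent. That work credits the combination matrices with alleviating the rank deficiency and suggests optimizing them. It leaves open how much speed such an optimization can provide.

Convergence without local identifiability has been established under cooperative excitation conditions [4], [5], and for related linear equation solvers [6], [7]. The rate estimates in these works are guarantees for given weights. Lower bounds for decentralized optimization, such as [8], [9], use objectives designed to be hard, whereas here the basis is prescribed. For plain averaging, quadratic lower bounds are known for time-invariant memoryless rules on a path [10], [11], and nonreversible circulation can remove such diffusive behavior [12]. For a single adaptive filter, the guaranteed rate deteriorates when the gain is too large [13]. Chitour, Mason and Prandi [14] proved that this deterioration occurs for a worst-case regressor signal. In a network, however, the designer chooses the routes along which estimates travel and can average different routes.

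In this paper, we find the optimal order of the convergence time over all such choices. For step-sizes much larger than $1/n$, an estimate traveling through the network keeps its error almost inside the local null space. The error rotates with that space and loses little of its length. Averaging two routes helps only if they rotate the error differently. Whether they can do so depends on the basis alone, which we call *curved* or *flat* accordingly. Under the assumptions of Section II, the results for worst-case initialization are as follows.

| Network and basis | Combination matrices | Convergence time |
|---|---|---|
| Square, curved basis | best possible | $\Theta(\mu^{-1}+n)$ |
| Square, flat basis | best possible | $\Theta(\mu^{-1}+\mu n^2)$ |
| Line, any basis, fixed $\mu$ | best possible | $\Theta(n^2)$ |
| Line or square, any basis | any fixed reversible rule | $\Omega(n^2)$ |

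The first two rows are the main contribution. We know of no earlier bounds for this problem that match over all combination matrices.

Several ideas in the proofs come from elsewhere. The rotation is Kato's parallel transport [15]. Its appearance under repeated projections or contractions is known from the Zeno effect and adiabatic theory [16], [17]. That inconsistent transports create a spectral gap is familiar from connection Laplacians [18]. Lemma 3 adapts the classical excitation argument of [13]. We prove the versions that we need.

Section II formulates the problem, and Section III presents the combination rule. Section IV states the bounds, and Section V applies them to Chebyshev bases. The proofs appear in the appendices.

*Notation:* Boldface letters denote random quantities. The Euclidean and spectral norms are written $|\cdot|$. For a block vector, $\|f\|_{b,\infty}=\max_k|f_k|$, and the same symbol denotes the induced norm. We set $\|\boldsymbol z\|_2=(\mathbb E|\boldsymbol z|^2)^{1/2}$ and $\|\boldsymbol X\|_*=\sup_{|z|=1}\|\boldsymbol Xz\|_2$. Thus $\|\boldsymbol X\boldsymbol z\|_2\le\|\boldsymbol X\|_*\|\boldsymbol z\|_2$ when $\boldsymbol X$ and $\boldsymbol z$ are independent. An $N_b\times N_b$ matrix $X$ acts on $\mathbb R^{MN_b}$ as $I_M\otimes X$.

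## II. Network Model and Problem Formulation

Let $D=[0,1]^d$ with $d\in\{1,2\}$. The $N=(n+1)^d$ nodes occupy the points $x_k\in\{0,1/n,\ldots,1\}^d$. The neighborhood $\mathcal N_k$ consists of node $k$ and its nearest neighbors. As in [1], node $k$ observes

$$
\boldsymbol d_k(i)=\boldsymbol u_{k,i}B_kw^o+\boldsymbol v_k(i),\qquad B_k=I_M\otimes b_k^T,\qquad b_k=b(x_k).
$$

Here $\boldsymbol u_{k,i}$ is a row vector of length $M$, and $b(x)\in\mathbb R^{N_b}$ collects the basis functions.

**Assumption 1.** We have $N_b\ge2$. The map $b$ is real-analytic near $D$ and does not vanish on $D$. Its entries are linearly independent functions on $D$.

**Assumption 2.** The collections $\{\boldsymbol u_{k,i}\}_k$ are i.i.d. over time. For some $\lambda,\kappa>0$ and all $k$,

$$
R_{u,k}\triangleq\mathbb E[\boldsymbol u_{k,i}^T\boldsymbol u_{k,i}]\ge\lambda I,\qquad 
\mathbb E[|\boldsymbol u_{k,i}|^2\boldsymbol u_{k,i}^T\boldsymbol u_{k,i}]\le\kappa R_{u,k}.
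$$

The noise is zero-mean, independent over time, independent of the regressors, and has variance at most $\sigma^2$. Initial estimates are deterministic.

Since $R_{u,k}^2\le\mathbb E(\boldsymbol u_{k,i}^T\boldsymbol u_{k,i})^2$, Assumption 2 implies $R_{u,k}\le\kappa I$. We define

$$
\beta=\max_D|b|,\qquad \beta_0=\min_D|b|,\qquad \mu_0=\frac1{\kappa\beta^2}.
$$

Throughout, the positive constants $c$, $K$ and $n_0$ depend only on $b,M,\lambda,\kappa$, and we assume $n\ge n_0$. The values of $c$ and $K$ may change between occurrences.

The covariance seen by node $k$ is $\bar R_k=R_{u,k}\otimes b_kb_k^T$. Let

$$
e(x)=\frac{b(x)}{|b(x)|},\qquad P(x)=e(x)e(x)^T,\qquad Q(x)=I-P(x).
$$

Then $Q(x_k)$ projects onto the null space of $\bar R_k$, whatever the data statistics are.

**Definition.** The basis is *curved* if $d=2$ and $\partial_1e,\partial_2e$ are linearly independent at some point of $D$. Equivalently, $b,\partial_1b,\partial_2b$ are independent at that point. Otherwise the basis is *flat*. In particular, every basis on a line is flat. ∎

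Along a piecewise smooth path in $D$, consider the equation

$$
\dot O=(\dot e\,e^T-e\,\dot e^T)\,O,\qquad O(\text{start})=I. \tag{1}
$$

Its solution is orthogonal and carries the initial value of $e$ to the current one. The *transport* along the path is $U=O(\text{end})Q(\text{start})$. A transported vector stays orthogonal to $e$, and its derivative is a multiple of $e$. Transports multiply when paths are concatenated, and reversing a path transposes its transport.

**Lemma 1.** *If the basis is flat, there is a smooth field $f:D\to\mathbb R^{N_b}$ of unit vectors orthogonal to $e$ such that transport along every path from $x$ to $x'$ maps $f(x)$ to $f(x')$.*

*Proof:* See Appendix A. ∎

We call any such $f$ a *parallel field*.

## III. Adaptive Diffusion Strategies

### A. Admissible Strategies

We use the general algorithm of [1], and allow all its coefficients to depend deterministically on time:

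$$
\begin{aligned}
\boldsymbol\phi_{k,i-1}&=\sum_{\ell\in\mathcal N_k}a^{(1)}_{\ell k,i}\,\boldsymbol w_{\ell,i-1},\\
\boldsymbol\psi_{k,i}&=\boldsymbol\phi_{k,i-1}+\mu_{k,i}\sum_{\ell\in\mathcal N_k}c_{\ell k,i}B_\ell^T\boldsymbol u_{\ell,i}^T\big(\boldsymbol d_\ell(i)-\boldsymbol u_{\ell,i}B_\ell\boldsymbol\phi_{k,i-1}\big),\\
\boldsymbol w_{k,i}&=\sum_{\ell\in\mathcal N_k}a^{(2)}_{\ell k,i}\,\boldsymbol\psi_{\ell,i}.
\end{aligned}
$$

The matrices $A_{1,i}$ and $A_{2,i}$ are left-stochastic, and $C_i$ is right-stochastic. All are nonnegative and supported on the neighborhoods. The adapt-then-combine (ATC) form has $A_1=I$, and the combine-then-adapt (CTA) form has $A_2=I$.

The *effective step-size* of node $k$ is $\mu_{k,i}\sum_\ell c_{\ell k,i}$. It equals $\mu_{k,i}$ when $C_i$ is doubly stochastic, and in particular when $C_i=I$. For $\mu_-\le\mu_+\le\mu_0$, let $\mathcal S(\mu_-,\mu_+)$ be the class of strategies whose effective step-sizes always lie in $[\mu_-,\mu_+]$.

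The errors $\tilde{\boldsymbol w}_{k,i}=w^o-\boldsymbol w_{k,i}$ satisfy $\mathbb E\tilde{\boldsymbol w}_i=\mathcal B_i\,\mathbb E\tilde{\boldsymbol w}_{i-1}$, where

$$
\mathcal B_i=\mathcal A_{2,i}^T\operatorname{diag}\{G_{k,i}\}\mathcal A_{1,i}^T,\qquad 
G_{k,i}=I-\mu_{k,i}\sum_\ell c_{\ell k,i}\bar R_\ell, \tag{2}
$$

and $\mathcal A=A\otimes I_{MN_b}$. We have $0\le G_{k,i}\le I$, so each factor of $\mathcal B_i$ is nonexpansive in $\|\cdot\|_{b,\infty}$. The *convergence time* is

$$
\tau=\inf\{t:\ \|\mathcal B_t\cdots\mathcal B_1\|_{b,\infty}\le1/2\}.
$$

*Remark 1.* The norm $|\tilde w_k|$ is equivalent to $\max_{x\in D}|(I_M\otimes b(x)^T)\tilde w_k|$. Hence $\tau$ measures how quickly every node learns the whole field, which is the interpolation task of [1]. The value of the field at a node's own position can be learned without cooperation, and our lower bounds do not concern it. ∎

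### B. A Circulating Combination Rule

Index the nodes of the square by $(j,l)$ with $0\le j,l\le n$, and set

$$
l_j=\big\lceil n\,(j/n)^{\sqrt2}\big\rceil,\qquad 1\le j\le n.
$$

Then $1\le l_1\le\cdots\le l_n=n$. Give each node a parent:

$$
\pi(j,l)=
\begin{cases}
(0,\max\{l-1,0\}),& j=0,\\
(j+1,0),& 1\le j<n,\ l=0,\\
(n,1),& j=n,\ l=0,\\
(j,l+1),& j\ge1,\ 1\le l<l_j,\\
(j-1,l),& j\ge1,\ l\ge l_j.
\end{cases}
$$

The *circulating rule* is

$$
a_{\ell k}=\Big(1-\frac1n\Big)\mathbb 1\{\ell=\pi(k)\}+\frac1{n\,|\mathcal N_k|},\qquad \ell\in\mathcal N_k. \tag{3}
$$

This matrix is left-stochastic and primitive. We use it in the ATC form with $C=I$ and a common step-size $\mu$.

*Remark 2.* Under (3), estimates leave the origin, travel around nested rectangles, and are averaged when they return. The far corners of these rectangles follow the curve $y=x^{\sqrt2}$. No nonzero function that is analytic near the square vanishes on this whole curve. This is why one matrix serves every basis. ∎

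## IV. Performance Analysis

### A. Limits on Mean Convergence

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\mu_-\le\mu_+\le\mu_0$. Every strategy in $\mathcal S(\mu_-,\mu_+)$ satisfies the following.*

*(a) $\tau\ge c(\mu_+^{-1}+n)$.*

*(b) If the basis is flat, then $\tau\ge c\mu_-n^2$.*

*(c) Suppose that the basis is flat, and that some parallel field $f$ and unit vector $a$ satisfy $m_0\triangleq\min_Da^Tf>0$. Then there is a unit vector $w^o$ such that, with all nodes initialized at zero,*

$$
|\mathbb E\tilde{\boldsymbol w}_{k,t}|\ge m_0/2\qquad\text{for all }k\text{ and all }t\le c\,m_0^2\mu_-n^2.
$$

*Proof:* See Appendix B. ∎

The proof uses only that links have length at most $1/n$. The theorem therefore holds for any number and placement of nodes in $D$ with this communication range.

Call $A$ *reversible* if $\nu_ka_{\ell k}=\nu_\ell a_{k\ell}$ for some positive probability vector $\nu$. The Metropolis, uniform and relative-degree rules used in [1] are all reversible. Such rules are slow even when the basis is curved.

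**Theorem 2.** *Under Assumptions 1 and 2, every time-invariant ATC or CTA strategy in $\mathcal S(0,\mu_0)$ with a reversible combination matrix satisfies $\rho(\mathcal B)\ge1-K/n^2$ and $\tau\ge cn^2$.*

*Proof:* See Appendix C. ∎

### B. Mean-Square Convergence of the Circulating Rule

Define

$$
T_*=\begin{cases}\mu^{-1}+\mu n^2,&\text{flat basis},\\ \mu^{-1}+n,&\text{curved basis}.\end{cases}
$$

**Theorem 3.** *Let $d=2$ and $0<\mu\le\mu_0$, and let Assumptions 1 and 2 hold. The ATC strategy with rule (3) satisfies $\|\mathcal B^t\|_{b,\infty}\le2\exp(-ct/T_*)$ and*

$$
\max_k\mathbb E|\tilde{\boldsymbol w}_{k,t}|^2\le4\exp(-ct/T_*)\,\|\tilde w_0\|_{b,\infty}^2+\mu\sigma^2MN_b
$$

*for all $t\ge0$.*

*Proof:* See Appendix D. ∎

No terms of higher order in $\mu$ are discarded in this bound. Together, Theorems 1 and 3 give the optimal order.

**Corollary 1.** *Under the conditions of Theorem 3,*

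$$
cT_*\le\inf_{\mathcal S(\mu,\mu)}\tau\le KT_*.
$$

*Remark 3.* For a flat basis on the square, the best step-size has order $1/n$ and gives a time of order $n$. Beyond that point, the optimal time grows in proportion to $\mu$. For a curved basis, every step-size between $1/n$ and $\mu_0$ gives a time of order $n$. ∎

On a line with a fixed step-size, a standard rule already meets the bound of Theorem 1(b).

**Proposition 1.** *Let $d=1$ and $0<\mu\le\mu_0$, and let Assumptions 1 and 2 hold. The ATC strategy with Metropolis weights, $C=I$ and step-size $\mu$ has $\tau\le K(\mu^{-1}+n^2)$.*

*Proof:* See Appendix C. ∎

## V. Examples

In this section $\mu$ is fixed, and $\xi=2x-1$.

### A. Chebyshev Polynomials on a Line

The one-dimensional basis of [1] is flat for every $N_b\ge2$. By Theorem 1(b) and Proposition 1, no choice of combination matrices improves on the Metropolis rule by more than a factor independent of $n$.

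For $N_b=2$ and $N_b=3$, the quadratic lower bound also holds from zero initialization. When $N_b=2$, take $f=(-\xi,1)^T/\sqrt{1+\xi^2}$ and $a=(0,1)^T$ in Theorem 1(c).

When $N_b=3$, write $e=(\sin r\cos\varphi,\sin r\sin\varphi,\cos r)^T$, where $\varphi=\arctan\xi$ and $\sin r>0$. The field

$$
f=\cos\theta\,(\cos r\cos\varphi,\ \cos r\sin\varphi,\ -\sin r)^T+\sin\theta\,(-\sin\varphi,\ \cos\varphi,\ 0)^T
$$

is parallel when $\theta'=-\varphi'\cos r$. Choosing $\theta=0$ at $\xi=0$ gives $|\theta|\le\pi/4$. The third entry of $f$ is then negative throughout, so $a=(0,0,-1)^T$ works. We have not verified the condition of Theorem 1(c) for larger $N_b$.

### B. Chebyshev Polynomials on the Square

Consider the product basis of [1], with degree at least one in each variable. It contains $1$, $2x-1$ and $2y-1$, so it is curved. The reversible rules used in [1] need at least order $n^2$ iterations. Rule (3) needs order $n$, with the same messages per iteration, and this order is optimal.

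### C. An Unneeded Basis Function

Let the true field on the square be $h^o(x,y)=2x-1$, with $M=1$ and zero initialization. The basis $\{1,2x-1\}$ represents it exactly and is flat. By Theorem 1(c), under every strategy in $\mathcal S(\mu,\mu_0)$, each node keeps a mean error of at least $1/(2\sqrt2)$ for order $n^2$ iterations.

Now add the function $2y-1$, whose true coefficient is zero. The measurements are unchanged, but the basis is curved. Provided $\mu$ is below the threshold $\mu_0$ of the enlarged basis, rule (3) reduces the mean error to $\epsilon$ in $O(n\log(2/\epsilon))$ iterations.

## VI. Conclusion

For a fixed analytic basis and temporally independent data, we determined the optimal order of the convergence time of diffusion LMS on a square grid, uniformly over $0<\mu\le\mu_0$. A rank condition on the basis separates the two possible answers, and one combination matrix attains both.

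The results are asymptotic in $n$. Our constants are large and depend on the basis, so we claim no advantage on small networks. We also do not claim that the noise floor in Theorem 3 is optimal. Rule (3) is not doubly stochastic, and we do not know whether a fixed doubly stochastic ATC rule can attain the same bounds.

## Appendix A: Transport Along a Path

*Proof of Lemma 1:* Write $e_i=\partial_ie$ and $\Omega_i=e_ie^T-ee_i^T$. We seek a solution of $\partial_iO=\Omega_iO$ on $D$ with $O(0)=I$. For $d=1$, this is an ordinary differential equation. For $d=2$, the identity $e^Te_i=0$ gives

$$
\partial_1\Omega_2-\partial_2\Omega_1-(\Omega_1\Omega_2-\Omega_2\Omega_1)=e_2e_1^T-e_1e_2^T.
$$

The right side vanishes for a flat basis. This is the Frobenius compatibility condition, so the linear system has a solution on the square. Transport from $x$ to $x'$ along any path then equals $O(x')O(x)^TQ(x)$. Take $f(x)=O(x)f_0$ for a unit vector $f_0\perp e(0)$. ∎

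The next lemma compares repeated adaptation with transport. For $C=I$, the random adaptation matrix is

$$
\boldsymbol G_{k,i}=I-\mu\,(\boldsymbol u_{k,i}^T\boldsymbol u_{k,i})\otimes b_kb_k^T. \tag{4}
$$

By Assumption 2, for $\mu\le\mu_0$,

$$
\mathbb E\boldsymbol G_{k,i}^2\le I-(2\mu-\mu^2\kappa\beta^2)\bar R_k\le I-\mu\bar R_k\le I-\mu\lambda\beta_0^2P(x_k). \tag{5}
$$

**Lemma 2.** *Let $0<\mu\le\mu_0$ and $t\ge1$. Let $p_1,\ldots,p_{t+1}$ be node positions with $|p_{i+1}-p_i|\le2/n$, and let $U$ be the transport along this polygon. Let $\Pi=G_t\cdots G_1$, where either*

*(i) each $G_i$ has the form (2) at $p_i$, with effective step-size in $[\mu,\mu_0]$; or*

*(ii) the $G_i$ are independent, and $G_i$ has the form (4) at $p_i$.*

*Then, for every unit vector $z$,*

$$
\|\Pi z-Uz\|_2\le K\sqrt{\frac t{\mu n^2}}+\Big(\exp(-c\mu t)+\frac K{\mu n}\Big)|P(p_1)z|. \tag{6}
$$

*Proof:* The left side is at most 2. We may therefore assume that $\mu n^2$ exceeds any fixed constant.

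Let $O_i$ solve (1) along the polygon from $p_1$ to $p_i$, so that $O_iQ(p_1)=Q(p_i)O_i$. Set

$$
S_i=O_{i+1}^TO_i,\qquad \hat G_i=O_i^TG_iO_i,\qquad F_i=S_i\hat G_i.
$$

Then $\Pi=O_{t+1}F_t\cdots F_1$, $U=O_{t+1}Q(p_1)$, and $\|F_i\|_*\le1$. We use block indices 1 and 2 for the ranges of $Q(p_1)$ and $P(p_1)$.

By (1), $O_{i+1}=(I+\Omega+O(n^{-2}))O_i$, where $\Omega=\eta e(p_i)^T-e(p_i)\eta^T$ for some vector with $|\eta|\le K/n$. Since $Q(p_i)\Omega Q(p_i)=0$,

$$
|S_i^{11}-I|\le K/n^2,\qquad |S_i^{12}|,\,|S_i^{21}|\le K/n,\qquad |S_i^{22}|\le1.
$$

For a neighbor $\ell$ of the node at $p_i$, we have $|Q(p_i)b_\ell|\le K/n$ and $(e(p_i)^Tb_\ell)^2\ge\beta_0^2/2$. In case (i), it follows that

$$
\|\hat G_i^{11}-I\|_*\le K/n^2,\qquad \|\hat G_i^{12}\|_*,\,\|\hat G_i^{21}\|_*\le K/n,\qquad \|\hat G_i^{22}\|_*\le1-\mu\lambda\beta_0^2/2.
$$

In case (ii), the first three of these norms are zero, and the last bound follows from (5).

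Multiply the two block matrices, and use that $\mu n^2$ is large. With $\varepsilon=K/n$ and $g=\mu\lambda\beta_0^2/4\le1$, we obtain

$$
\|F_i^{11}-I\|_*\le\varepsilon^2,\qquad \|F_i^{12}\|_*,\,\|F_i^{21}\|_*\le\varepsilon,\qquad \|F_i^{22}\|_*\le1-g.
$$

Let $z_i'$ and $z_i''$ be the two components of $F_i\cdots F_1z$. Both have $\|\cdot\|_2$-norm at most one. By independence,

$$
\|z_i''\|_2\le(1-g)\|z_{i-1}''\|_2+\varepsilon,\qquad 
\|z_i'-z_{i-1}'\|_2\le\varepsilon^2+\varepsilon\|z_{i-1}''\|_2.
$$

Iterating gives

$$
\|z_i''\|_2\le(1-g)^i|z_0''|+\varepsilon\min\{i,1/g\},\qquad 
\|z_t'-z_0'\|_2\le\frac\varepsilon g|z_0''|+\frac{2t\varepsilon^2}g.
$$

Put $\vartheta=\varepsilon\sqrt{t/g}$. Since $\min\{t,1/g\}\le\sqrt{t/g}$, the left side of (6) is at most

$$
\vartheta+2\vartheta^2+\big((1-g)^t+\varepsilon/g\big)|z_0''|.
$$

If $\vartheta\le1$, the first two terms sum to at most $3\vartheta$. If $\vartheta>1$, then $3\vartheta$ exceeds the trivial bound 2. This proves (6). ∎

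## Appendix B: Proof of Theorem 1

*Part (a).* Suppose that several nonexpansive matrices each move a fixed vector by at most $\delta$. By telescoping, a product of $m$ of them moves it by at most $m\delta$.

First take a block vector whose blocks all equal one unit vector. The combination steps fix it, and each adaptation step moves it by at most $\mu_+\kappa\beta^2$. Hence $\tau\ge c/\mu_+$.

Next take the blocks $Q(x_k)z$, where $z$ is a unit vector in the range of $Q(x_1)$. This block vector has norm one. Each of the three factors in (2) moves it by at most $K/n$, because $Q$ is Lipschitz and $|Q(x_k)b_\ell|\le K/n$ for $\ell\in\mathcal N_k$. Hence $\tau\ge cn$.

*Part (b).* Fix a unit vector $\iota\in\mathbb R^M$ and a parallel field $f$, and put $F(x)=\iota\otimes f(x)$. Expanding (2) shows that $\mathbb E\tilde{\boldsymbol w}_{k,t}$ is a convex combination of terms

$$
\Pi\,\tilde w_{\ell,0},\qquad \Pi=G_{k_t,t}\cdots G_{k_1,1}.
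$$

In each term, $\ell\in\mathcal N_{k_1}$, $k_t\in\mathcal N_k$, and successive nodes $k_i$ are at most two hops apart.

Apply Lemma 2(i) with $p_i=x_{k_i}$, $p_{t+1}=x_k$ and $z=F(p_1)$. Here $P(p_1)z=0$, and $Uz=F(x_k)$ by Lemma 1. Replacing $F(p_1)$ by $F(x_\ell)$ costs at most $K/n$, which is absorbed because $t\ge1$ and $\mu_-\le\mu_0$. Thus

$$
|\Pi F(x_\ell)-F(x_k)|\le K\sqrt{t/(\mu_-n^2)}. \tag{7}
$$

Choose $\tilde w_{\ell,0}=F(x_\ell)$. By convexity, $|\mathbb E\tilde{\boldsymbol w}_{k,t}-F(x_k)|\le1/4$ for all $t\le c\mu_-n^2$. This proves (b).

*Part (c).* Take $w^o=\iota\otimes a$. Zero initialization gives $\tilde w_{\ell,0}=w^o$ at every node. The factors of $\Pi$ are symmetric, so $\Pi^T$ is a product of the same kind along the reversed path. Applying (7) to it yields

$$
F(x_k)^T\Pi w^o\ge f(x_\ell)^Ta-K\sqrt{t/(\mu_-n^2)}\ge m_0/2
$$

for $t\le c\,m_0^2\mu_-n^2$. This inequality is preserved by convex combinations. ∎

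## Appendix C: Reversible Combination Rules

*Proof of Theorem 2:* Use the inner product $\langle f,g\rangle=\sum_k\nu_kf_k^Tg_k$ and its norm $\|\cdot\|$. Both $\mathcal A^T$ and $\mathcal G=\operatorname{diag}\{G_k\}$ are self-adjoint. They satisfy $0\le I-\mathcal A^T\le2I$ and $0\le\mathcal G\le I$. For both ATC and CTA, $\mathcal B$ has the same eigenvalues as $\mathcal G^{1/2}\mathcal A^T\mathcal G^{1/2}$.

Let $f_k=Q(x_k)z$. The average of $\|f\|^2$ over an orthonormal basis of vectors $z$ is $1-1/N_b$. We can therefore choose a unit vector $z$ with $\|f\|^2\ge1/2$. Moreover,

$$
\langle f,(I-\mathcal A^T)f\rangle=\frac12\sum_{k,\ell}\nu_ka_{\ell k}|f_k-f_\ell|^2\le\frac K{n^2},\qquad 
\langle f,(I-\mathcal G)f\rangle\le\frac K{n^2}.
$$

Put $g=\mathcal G^{1/2}f$. Then $\|g\|^2\ge\|f\|^2-K/n^2$. Since $(1-\sqrt s)^2\le1-s$ on $[0,1]$, we also have $\|g-f\|^2\le K/n^2$. Consequently,

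$$
\langle g,\mathcal A^Tg\rangle\ge\|g\|^2-2\langle f,(I-\mathcal A^T)f\rangle-4\|g-f\|^2\ge\|f\|^2-K/n^2.
$$

The Rayleigh principle gives $\rho(\mathcal B)\ge1-K/n^2$. The bound on $\tau$ follows from $\|\mathcal B^t\|_{b,\infty}\ge\rho(\mathcal B)^t$. ∎

*Proof of Proposition 1:* Here $A=I-L/3$, where $L$ is the Laplacian of the path. Number the nodes in order, and let $\mathcal D(g)=\sum_k|g_{k+1}-g_k|^2$. Then $|g_k-g_1|^2\le n\mathcal D(g)$. Also, $N^{-1}\sum_kP(x_k)$ converges to $\int_DP$, which is positive definite by Assumption 1. These two facts imply

$$
|g|^2\le K\Big(\sum_k|P(x_k)g_k|^2+n^2\mathcal D(g)\Big).
$$

Take $g=\mathcal Gf$ for an arbitrary block vector $f$. Since $G_k$ commutes with $P(x_k)$, we have $|f|^2-|g|^2\ge c\mu\sum_k|P(x_k)g_k|^2$. Since $0\le L\le4I$, we have $|g|^2-|\mathcal Bf|^2\ge\frac29\mathcal D(g)$. Hence

$$
|f|^2\ge\big(1+c\min\{\mu,n^{-2}\}\big)|\mathcal Bf|^2. \tag{8}
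$$

The eigenvalues of $A$ are $1-\frac43\sin^2(\pi j/(2N))$ for $0\le j<N$. Their moduli are at most $\exp(-j^2/N^2)$, and the entries of the normalized cosine eigenvectors are at most $\sqrt{2/N}$ in modulus. Thus $(A^{2N^2})_{kk}\le4/N$. By the Cauchy–Schwarz inequality, for every block vector $g$,

$$
|(\mathcal B^{N^2}g)_k|\le\sum_\ell(A^{N^2})_{\ell k}|g_\ell|\le2N^{-1/2}|g|.
$$

Since $|f|\le\sqrt N\|f\|_{b,\infty}$, we obtain $\|\mathcal B^{N^2+t}\|_{b,\infty}\le2|\mathcal B|^t$. The claim now follows from (8). ∎

## Appendix D: Proof of Theorem 3

### A. Reduction to a Family of Loops

Consider first the noiseless recursion

$$
\boldsymbol z_{k,i}=\sum_\ell a_{\ell k}\boldsymbol G_{\ell,i}\boldsymbol z_{\ell,i-1}
$$

over $t_0=9n$ steps. The initial vector may be random, provided it is independent of the regressors in these steps. Then

$$
\boldsymbol z_{k,t_0}=\sum_{\gamma:\,\gamma_{t_0}=k}a(\gamma)\,\boldsymbol\Pi_\gamma\,\boldsymbol z_{\gamma_0,0}, \tag{9}
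$$

where, for a path $\gamma=(\gamma_0,\ldots,\gamma_{t_0})$,

$$
a(\gamma)=\prod_{i=1}^{t_0}a_{\gamma_{i-1}\gamma_i},\qquad 
\boldsymbol\Pi_\gamma=\boldsymbol G_{\gamma_{t_0-1},t_0}\cdots\boldsymbol G_{\gamma_0,1}.
$$

The weights in (9) sum to one, and $\|\boldsymbol\Pi_\gamma\|_*\le1$ by (5).

Fix $k$. Its chain of parents moves east, north, west and south, in that order, with some stages possibly empty. It reaches the origin in at most $4n$ steps. Call the reversed chain the *delivery path*. For $1\le j\le n$, let *loop $j$* be the rectangle

$$
(0,0)\to(0,l_j)\to(j,l_j)\to(j,0)\to(0,0).
$$

It has at most $4n$ steps. Since $l_j$ is nondecreasing, every step goes from a parent to its child, except possibly $(j,1)\to(j,0)$ and $(1,0)\to(0,0)$. These two steps each have weight at least $1/(5n)$.

We single out the following distinct paths of length $t_0$, all starting at the origin:

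- The path $\gamma^0$ waits at the origin and then follows the delivery path.
- For $0\le s<n$ and $1\le j\le n$, the path $\gamma^{s,j}$ waits $s$ steps, runs loop $j$, waits again, and then follows the delivery path.

Put $q=4^{-9}/25$. Since $(1-1/n)^n\ge1/4$, we have $a(\gamma^0)\ge q$ and $a(\gamma^{s,j})\ge q/n^2$. Define

$$
\bar{\boldsymbol\Pi}=n^{-2}\sum_{s,j}\boldsymbol\Pi_{\gamma^{s,j}}.
$$

Remove weight $q$ from $\gamma^0$ and weight $q/n^2$ from each $\gamma^{s,j}$ in (9). The remaining weights are nonnegative and sum to $1-2q$. The triangle inequality gives

$$
\|\boldsymbol z_{k,t_0}\|_2\le\big(1-2q+q\|\boldsymbol\Pi_{\gamma^0}+\bar{\boldsymbol\Pi}\|_*\big)\max_\ell\|\boldsymbol z_{\ell,0}\|_2. \tag{10}
$$

### B. Contraction From Adaptation

**Lemma 3.** *For every basis satisfying Assumption 1, $\|\bar{\boldsymbol\Pi}\|_*\le1-c\mu n/(1+\mu n)^2$.*

*Proof:* Fix a path $\gamma$ and a unit vector $z$. Let $\boldsymbol y_i$ be the result of applying the first $i$ factors of $\boldsymbol\Pi_\gamma$ to $z$. Put $P_i=P(x_{\gamma_{i-1}})$ and $\alpha_i=\|P_i\boldsymbol y_{i-1}\|_2$. By (5) and Assumption 2,

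$$
1-\|\boldsymbol y_{t_0}\|_2^2\ge\mu\lambda\beta_0^2\sum_i\alpha_i^2,\qquad 
\|\boldsymbol y_i-\boldsymbol y_{i-1}\|_2\le\mu\kappa\beta^2\alpha_i.
$$

The second inequality gives $|P_iz|\le\alpha_i+\mu\kappa\beta^2\sum_{i'<i}\alpha_{i'}$. Therefore

$$
\sum_i|P_iz|^2\le(1+\mu\kappa\beta^2t_0)^2\sum_i\alpha_i^2,
$$

and so

$$
\|\boldsymbol\Pi_\gamma z\|_2^2\le1-\frac{c\mu}{(1+\mu n)^2}\sum_i|P_iz|^2. \tag{11}
$$

The path $\gamma^{s,j}$ adapts at every node $(j,l)$ with $1\le l\le l_j$. The average over $s$ and $j$ of the last sum is therefore at least

$$
n\,z^T\Big(n^{-2}\sum_{j=1}^n\sum_{l=1}^{l_j}P(j/n,l/n)\Big)z.
$$

The matrix in parentheses converges to the integral of $P$ over $\{0<x<1,\ 0<y<x^{\sqrt2}\}$. This integral is positive definite, because a nontrivial combination of the analytic basis functions cannot vanish on an open set. The average is thus at least $cn$. Averaging (11) and using the convexity of $\|\cdot\|_2^2$ proves the lemma. ∎

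### C. Contraction From Curvature

Let $H(x,y)$ be the transport around the rectangle

$$
(0,0)\to(0,y)\to(x,y)\to(x,0)\to(0,0).
$$

Write $Q_0=Q(0,0)$ and $\bar H=\int_0^1H(x,x^{\sqrt2})\,dx$.

**Lemma 4.** *If the basis is curved, then $|Q_0+\bar H|<2$.*

*Proof:* Suppose that $|(Q_0+\bar H)z|=2$ for a unit vector $z\in\mathbb R^{N_b}$. Both matrices have norm at most one, so $Q_0z=z$ and $\bar Hz=z$. Since $|H(x,y)z|\le1$, continuity forces

$$
H(x,x^{\sqrt2})z=z\qquad\text{for all }x\in[0,1].
$$

Solutions of (1) depend analytically on parameters. Hence $H(x,y)z-z$ is analytic near the square. Let $\sum h_{ij}x^iy^j$ be its Taylor series at the origin. The exponents $i+j\sqrt2$ are distinct, and only finitely many lie below any bound. If some $h_{ij}$ were nonzero, the nonzero term with the smallest exponent would dominate along $y=x^{\sqrt2}$ as $x\to0$. All coefficients therefore vanish, and $H(x,y)z=z$ on the whole square.

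It follows that transporting $z$ north and then east to $(x,y)$ gives the same unit vector $f(x,y)\perp e(x,y)$ as transporting it east and then north. The first description shows that $\partial_1f=\alpha_1e$, and the second that $\partial_2f=\alpha_2e$, for smooth scalar functions $\alpha_1,\alpha_2$. Equate the mixed partial derivatives and apply $Q$ to obtain

$$
\alpha_1\,\partial_2e=\alpha_2\,\partial_1e.
$$

The basis is curved, so $\partial_1e$ and $\partial_2e$ are independent on some disc in $D$. On this disc $\alpha_1=\alpha_2=0$. Thus $f$ is a constant unit vector there, and it is orthogonal to $b$ throughout the disc. By analyticity, this contradicts the linear independence of the basis functions. ∎

For a curved basis, write $|Q_0+\bar H|=2-3\delta$ with $\delta>0$. Let $U_k$ be the transport along the delivery path. The transports along $\gamma^0$ and $\gamma^{s,j}$ are $U_kQ_0$ and $U_kH(j/n,l_j/n)$. For $n\ge n_0$, the average of $H(j/n,l_j/n)$ over $j$ is within $\delta$ of $\bar H$. Lemma 2(ii), applied with $t=9n$, therefore gives

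$$
\|\boldsymbol\Pi_{\gamma^0}+\bar{\boldsymbol\Pi}\|_*\le2-2\delta+\frac K{\sqrt{\mu n}}+2\exp(-c\mu n)+\frac K{\mu n}\le2-\delta \tag{12}
$$

whenever $\mu n\ge K_1$, for a constant $K_1$ that does not depend on $k$, $n$ or $\mu$.

### D. Completion of the Proof

We claim that the factor in (10) is at most $1-cn/T_*$.

- For a flat basis, this follows from Lemma 3 and the inequality $\mu n/(1+\mu n)^2\ge n/(2T_*)$.
- For a curved basis with $\mu n<K_1$, it follows from Lemma 3 and $n/T_*\le\mu n$.
- For a curved basis with $\mu n\ge K_1$, it follows from (12) and $n/T_*\le1$.

We may take $cn/T_*\le1/2$. Successive blocks of $9n$ steps use independent regressors, and no single step increases $\max_k\|\boldsymbol z_{k,i}\|_2$. Starting from $z_0=\tilde w_0$, we obtain

$$
\max_k\|\boldsymbol z_{k,t}\|_2\le2\exp(-ct/T_*)\,\|\tilde w_0\|_{b,\infty}. \tag{13}
$$

Since $\mathbb E\boldsymbol z_t=\mathcal B^t\tilde w_0$, Jensen's inequality gives the bound on $\mathcal B^t$.

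It remains to include the noise. Write $\tilde{\boldsymbol w}_{k,i}=\boldsymbol z_{k,i}+\boldsymbol\zeta_{k,i}$, where $\zeta_{k,0}=0$ and

$$
\boldsymbol\zeta_{k,i}=\sum_\ell a_{\ell k}\big(\boldsymbol G_{\ell,i}\boldsymbol\zeta_{\ell,i-1}-\mu B_\ell^T\boldsymbol u_{\ell,i}^T\boldsymbol v_\ell(i)\big).
$$

Suppose that $\mathbb E[\boldsymbol\zeta_{\ell,i-1}\boldsymbol\zeta_{\ell,i-1}^T]\le\mu\sigma^2I$ for all $\ell$. By independence and (5), each vector in parentheses has a second-moment matrix bounded by

$$
\mu\sigma^2(I-\mu\bar R_\ell)+\mu^2\sigma^2\bar R_\ell=\mu\sigma^2I.
$$

Convex combinations preserve this bound. By induction, $\mathbb E|\boldsymbol\zeta_{k,t}|^2\le\mu\sigma^2MN_b$ for all $k$ and $t$.

Finally, $\boldsymbol\zeta_{k,t}$ has zero mean conditionally on all the regressors, while $\boldsymbol z_{k,t}$ is a function of them. The cross term vanishes, and adding the square of (13) proves the theorem. ∎

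## References

[1] R. Abdolee, B. Champagne, and A. H. Sayed, "Estimation of space-time varying parameters using a diffusion LMS algorithm," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1507.05233.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] A. H. Sayed, "Diffusion adaptation over networks," arXiv:1205.4220.

[4] S. Xie and L. Guo, "Analysis of distributed adaptive filters based on diffusion strategies over sensor networks," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[5] Z. Liu and C. Li, "When adaptive diffusion algorithm converges to true parameter?" arXiv:1810.00294.

[6] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," arXiv:1503.00808.

[7] J. Liu, A. S. Morse, A. Nedić, and T. Başar, "Exponential convergence of a distributed algorithm for solving linear algebraic equations," arXiv:1701.00554.

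[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[9] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[10] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, "Fastest mixing Markov chain on a path," *Amer. Math. Monthly*, vol. 113, 2006.

[11] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms on the line graph," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[12] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[13] M. M. Sondhi and D. Mitra, "New results on the performance of a well-known class of adaptive filters," *Proc. IEEE*, vol. 64, 1976.

[14] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935.

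[15] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, 1950.

[16] Y. Aharonov and M. Vardi, "Meaning of an individual 'Feynman path'," *Phys. Rev. D*, vol. 21, 1980.

[17] J. E. Avron, M. Fraas, G. M. Graf, and P. Grech, "Adiabatic theorems for generators of contracting evolutions," *Commun. Math. Phys.*, vol. 314, 2012.

[18] A. S. Bandeira, A. Singer, and D. A. Spielman, "A Cheeger inequality for the graph connection Laplacian," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.
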